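# Fluctuation theorems in machine learning, with and without replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) settles into a nonequilibrium stationary state. Adhikari et al. assigned its trajectories an entropy production $\sigma$, for which a Fokker–Planck description predicts the integral and detailed fluctuation theorems. We ask whether these predictions hold on long trajectories of the algorithm itself, with the data fixed and the learning rate $\eta$ small. The answer depends on how minibatches are drawn. For quadratic losses with a common Hessian and nondegenerate noise, minibatching without replacement preserves the integral theorem and the long-time form of the detailed theorem, up to an error $O(\eta^{3/2})$ per epoch. This holds for every data set and batch size. With replacement, the same guarantee holds only when a batch is exactly half of the data. For every other batch size there is a data set on which $\langle e^{-\sigma}\rangle$ stays near 1 for a time of order $1/\eta$, and later grows exponentially at a rate that does not vanish with $\eta$. The contrast also occurs for typical data. In Gaussian linear regression with anisotropic inputs, at fixed dimension and batch size, the theorems survive without replacement and break down with replacement, with probability tending to one as the data set grows.

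## 1. Introduction

The fluctuation theorems are among the few exact laws known away from equilibrium. They fix the odds of seeing a system consume entropy rather than produce it, and they imply the second law [2]. Their appeal is that they hold regardless of microscopic detail. They are also statements about rare events, so an approximation that describes typical fluctuations well need not preserve them.

Machine learning offers a clean setting in which to examine this tension. SGD is commonly modeled by a Fokker–Planck (FP) equation, whose stationary state carries a circulating current [3]. Adhikari, Kabakçıoğlu, Strang, Yuret and Hinczewski [1] used this current to define an entropy production, and tested the fluctuation theorems numerically on trajectories of one to three steps. They found that the shape of the stationary state depends strongly on whether minibatches are drawn with replacement (WR) or without replacement (WOR). They regarded the fluctuation theorems as common to both.

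Real minibatch noise is not Gaussian, however, and the relaxation time of SGD is of order $1/\eta$ steps. Do the theorems hold over times long enough for the current to circulate? If not, does a smaller learning rate or a larger batch restore them? Could the answer depend on replacement?

As far as we know, these questions have not been addressed. Recent studies of irreversibility in training regularize the entropy production with auxiliary Gaussian noise [4], or obtain path irreversibility under Gaussian forcing together with bounds from pairs of states [5]. Large deviation theory has been applied to the stationary distribution of SGD [6]. In physics, non-Gaussian forcing is known to alter work fluctuation relations [7,8], so a violation is conceivable. Less expected is that one standard way of drawing minibatches is protected against it.

We show this in two settings, always for fixed data and small $\eta$. With additive gradient noise of nondegenerate covariance, WOR preserves the theorems for all data, while WR does so only at half batches. In Gaussian linear regression with anisotropic inputs, at fixed dimension and batch size, a typical large data set preserves them under WOR and violates them under WR.

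Section 2 defines the problem. Section 3 gives criteria for survival and breakdown, and an inequality for random shuffling. Section 4 states and discusses the two main theorems. The proofs are completed in the appendices.

## 2. Theoretical Methods

### 2.1 Minibatch dynamics and entropy production

Let $\mathcal L=M^{-1}\sum_{i=1}^M f_i$, with smooth $f_i:\mathbb R^N\to\mathbb R$. Let $\theta_0$ be a local minimum with positive definite Hessian $H$, and put $g_i=\nabla f_i(\theta_0)$ and $H_i=\nabla^2f_i(\theta_0)$. An SGD step on a batch $J$ of $m<M$ distinct indices is
$$\theta\mapsto\theta-\frac\eta m\sum_{i\in J}\nabla f_i(\theta).$$
Under WR, the batches are independent and uniform. Under WOR, $M=nm$ and each epoch runs through the $n$ batches of a fresh uniform permutation. As in [1], WOR is observed once per epoch, and the length $\ell$ of a WOR trajectory counts epochs.

The entropy production of [1] is
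$$\sigma_\ell=\sum_{j=0}^{\ell-1}\big[(\Sigma^{-1}-\eta D_0^{-1}H_0)\,\delta\theta_j\big]\cdot(\theta_{j+1}-\theta_j),\qquad H_0\Sigma+\Sigma H_0=2D_0/\eta. \tag{1}$$
For WR, $\delta\theta=\theta-\theta_0$, $H_0=H$, and $D_0$ is half the covariance of a step at $\theta_0$. For WOR, we use the minimizer $\hat\theta_0$ and Hessian of the effective loss, and half the covariance of the epoch noise there (Appendix A). We use these covariances exactly, without a large-$M$ approximation.

The noise is *additive* if
$$f_i(\theta)=\tfrac12(\theta-\theta_0)^TH(\theta-\theta_0)+g_i\cdot(\theta-\theta_0).$$

### 2.2 A common form for both algorithms

For WR, set $x=\theta-\theta_0$, $B=H$ and $\xi=-m^{-1}\sum_{i\in J}g_i$. For WOR, set $x=(\theta-\hat\theta_0)/\eta$, $B=nH$ and
$$\xi=-\frac1mH\sum_i\zeta_ig_i+\frac{Y-\mathbb EY}{m^2},\qquad Y=\sum_{i,i'}\mathbf 1\{\zeta_{i'}<\zeta_i\}(H_i-H)g_{i'}. \tag{2}$$
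Here $\zeta_i$ is the position of the batch containing datum $i$, minus $(n+1)/2$.

We assume throughout that $\Gamma=\operatorname{Cov}\xi$ is positive definite. Define $S$, $K$ and $r$ by
$$BS+SB=\Gamma,\qquad K=S^{-1}-2\Gamma^{-1}B,\qquad r=\|\Gamma^{-1/2}(BS-SB)\Gamma^{-1/2}\|.$$
The number $r$ is a dimensionless size for the circulation matrix of [1]. It vanishes when $B$ and $\Gamma$ commute. In these variables,
$$\sigma_{j+1}-\sigma_j=\eta^{-1}\big[(K+O(\eta))x_j\big]\cdot(x_{j+1}-x_j), \tag{3}$$
with no error term for WR.

For WOR with any smooth losses, and for WR with additive noise, the chain has an invariant ball whose radius does not depend on $\eta$. On that ball,
$$x_{j+1}=x_j+\eta\,[-Bx_j+\xi_j+O(\eta)], \tag{4}$$
where the $\xi_j$ are independent copies of $\xi$. Brackets denote averages in the stationary state on this ball. For WR with convex quadratic $f_i$, they refer to the unique stationary state with finite second moment. Constants $c,C>0$ may depend on the data, but never on $\eta$ or $\ell$.

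### 2.3 Survival and breakdown

Put $G_\ell(\lambda)=\log\langle e^{-\lambda\sigma_\ell}\rangle$. The integral fluctuation theorem says that $G_\ell(1)=0$. The detailed theorem implies $G_\ell(\lambda)=G_\ell(1-\lambda)$, whose long-time form is the Gallavotti–Cohen symmetry [9].

**1) Survival.** The theorems *survive* if, for all small $\eta$,
$$|G_\ell(1)|\le C\sqrt\eta\,(1+\eta\ell)\quad\text{for every }\ell, \tag{5}$$
and if there is a function $\mathcal E(\lambda)=\mathcal E(1-\lambda)$ such that, for each $\lambda\in[0,1]$,
$$\limsup_{\ell\to\infty}\left|\frac{G_\ell(\lambda)}{\eta\ell}-\mathcal E(\lambda)\right|\le C_\lambda\sqrt\eta. \tag{6}$$
The limit $\ell\to\infty$ is taken first, so arbitrarily rare events are included.

**2) Breakdown.** The theorems *break down* if there are $c,t_2>0$ such that, for all small $\eta$,
$$\langle e^{-\sigma_\ell}\rangle\ge e^{c\ell}\quad\text{for every }\ell\ge t_2/\eta. \tag{7}$$
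This contradicts both (5) and (6). For comparison, the mean entropy production per step in the FP description is only of order $\eta$.

## 3. The tails of the minibatch noise decide the outcome

### 3.1 A criterion for survival

If $\xi$ were Gaussian and the error terms in (3) and (4) absent, $e^{-\sigma_\ell}$ would be a martingale, as it is for stationary diffusions [10]. For real minibatches, what matters is how far $\Lambda(p)=\log\mathbb Ee^{p\cdot\xi}$ exceeds its Gaussian approximation.

**Proposition 1.** *Suppose the chain has the form (4). If $\Lambda(p)\le\frac\beta2p^T\Gamma p$ for all $p$, where $\beta\ge1$ and*
$$4\beta(\beta-1)r^2<1,$$
*then the fluctuation theorems survive.*

This applies to WOR near a nondegenerate minimum of any smooth network. When $\beta=1$, the noise is called strictly sub-Gaussian, and the criterion holds however strong the circulation is. The proof is in Appendix B.

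### 3.2 A criterion for breakdown

A trajectory consumes entropy by running around a loop against the current. The theorems fail if the sampler can do this too cheaply. For WR, let
$$V_J(x)=-\frac1m\sum_{i\in J}\nabla f_i(\theta_0+x).$$

**Proposition 2.** *Consider WR with convex quadratic $f_i$. Let $\gamma$ be a smooth $T$-periodic curve such that $\dot\gamma(t)$ lies in the interior of the convex hull of the vectors $V_J(\gamma(t))$. Let $I(t)$ be the least relative entropy, with respect to the uniform law, of a batch distribution with mean velocity $\dot\gamma(t)$. The theorems break down if*
$$\mathcal G:=-\oint_\gamma Kx\cdot dx-\int_0^TI(t)\,dt>0.$$

The proof is in Appendix C.

### 3.3 Shuffling is strictly sub-Gaussian

With a common Hessian, $Y=0$ in (2), and the WOR noise is a linear rank statistic.

**Lemma 3.** *For all $m\ge1$, $n\ge2$ and $a\in\mathbb R^M$,*
$$\log\mathbb Ee^{a\cdot\zeta}\le\frac12\operatorname{Var}(a\cdot\zeta)=\frac{M(n^2-1)}{24(M-1)}\sum_i(a_i-\bar a)^2.$$

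The Hoeffding-type bounds of Barber [11] and of Lee and Kim [12] cover general bounded exchangeable variables. They involve the range of the variables rather than their variance, and for many batches they give $\beta\approx3$. Since $r$ can be arbitrarily large, we need $\beta=1$ exactly. The proof is in Appendix D.

## 4. Results and Discussion

### 4.1 Additive noise

**Theorem 1.** *Suppose the noise is additive and the $g_i$ span $\mathbb R^N$.*

*(a) Under WOR, the fluctuation theorems survive for every data set and every batch size. This remains true for arbitrary smooth $f_i$ with $H_i=H$ for all $i$.*

*(b) Under WR, they survive if $m=M/2$. For any $m$, there is $t_1>0$ such that $\langle e^{-\sigma_\ell}\rangle=1+O(\ell\eta^{3/2})$ for $\ell\le t_1/\eta$.*

*(c) For every $1\le m<M$ with $m\ne M/2$, there is such a data set, with $N=2$, on which they break down under WR.*

Part (a) follows from (2), Lemma 3 and Proposition 1. The first claim of (b) follows in the same way, because a half batch has the law of the first batch of a two-batch epoch. The second claim of (b) is proved in Appendix B, and (c) in Appendix C.

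In the examples of (c), the lifetime of the integral theorem is therefore exactly of order $1/\eta$. A test on a few steps cannot detect the failure, so there is no conflict with the numerical results of [1].

The failure is not caused by linearization, since the drift is linear and the diffusion matrix is constant. It comes from skewness. The indicator that a datum belongs to a WR batch is skewed unless $m=M/2$, whereas its position within an epoch is always symmetric. Part (c) includes the regime $M\gg m\gg1$ in which the FP description is usually justified.

### 4.2 Linear regression with Gaussian data

The data in Theorem 1(c) are chosen to produce a violation. We next consider data drawn at random from the most standard regression model.

**Theorem 2.** *Fix $N\ge2$ and $m\ge1$. Let the inputs $X_i$ be independent $\mathcal N(0,H_*)$ vectors, where $H_*$ is positive definite and not a multiple of the identity. Let $y_i$ be a fixed linear function of $X_i$ plus independent centered Gaussian noise of fixed positive variance. Put $f_i(\theta)=\frac12(y_i-X_i\cdot\theta)^2$. As $M\to\infty$ through multiples of $m$, with probability tending to one the fluctuation theorems survive under WOR and break down under WR.*

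The proof is in Appendix E. The model is correctly specified, so its circulation is only a sampling fluctuation, of order $M^{-1/2}$. This puts WOR well inside the criterion of Proposition 1.

Under WR, however, the sampler may keep selecting data that are almost orthogonal to the current error. These data can steer the weights around a circle of large radius $\rho$, at a cost of order $\rho\log M$. The entropy consumed is of order $\rho^2M^{-1/2}$, which is larger for $\rho=M^{3/4}$. WOR cannot follow such a loop, because its stationary iterates stay within $O(\eta)$ of the minimum.

This loop lies far from the minimum. Theorem 2 concerns the observable (1), with its frozen diffusion matrix, and makes no claim about other definitions of entropy production.

**Box 1: Fate of the fluctuation theorems at small learning rate**

| Data | With replacement | Without replacement |
|---|---|---|
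| Additive noise, $m=M/2$ | survive for all data | survive for all data |
| Additive noise, $m\ne M/2$ | break down for some data | survive for all data |
| Regression as in Theorem 2 | break down with high probability | survive with high probability |

## 5. Conclusions

The fluctuation theorems for the entropy production (1) depend on the minibatching procedure. In both settings studied here, the usual practice of reshuffling every epoch preserves them. Independent minibatches, the usual starting point for the FP description, can violate them exponentially at every sufficiently small learning rate.

We have not shown that WOR preserves the theorems for arbitrary losses. When the per-sample Hessians differ, the term $Y$ in (2) lies outside Lemma 3, and Proposition 1 gives only a sufficient condition. An exact criterion for that case remains open, as does the regime in which an epoch is longer than the relaxation time.

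## Appendix A: The scaling form

Let $F_1,\dots,F_n$ be the batch-averaged losses in one WOR epoch. As in [1,13], Taylor expansion gives the epoch map
$$\Psi(\theta)=\theta-\eta n\nabla\mathcal L+\eta^2\sum_{k<l}\nabla^2F_l\,\nabla F_k+O(\eta^3).$$
The mean of the sum is $\nabla U$, where
$$U=\frac{n(n-1)}{4M(M-1)}\sum_{i\ne i'}\nabla f_i\cdot\nabla f_{i'}.$$
The effective loss is $n\mathcal L-\eta U$, and the epoch noise is $\eta^2$ times the centered sum. At $\theta_0$, the centered sum equals (2), because $\sum_ig_i=0$.

It follows that $\hat\theta_0=\theta_0+O(\eta)$, $H_0=B+O(\eta)$, $D_0=\frac12\eta^4(\Gamma+O(\eta))$ and $\Sigma=\eta^3(S+O(\eta))$. Substitution gives (3) and (4).

Near $\theta_0$, every epoch map contracts by a factor $1-c\eta$, and it moves $\hat\theta_0$ by $O(\eta^2)$. A sufficiently large fixed ball in $x$ is therefore invariant and carries a unique stationary law.

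For WR, $D_0=\eta^2\Gamma/2$ and $\Sigma=\eta S$, which gives (3). With additive noise, (4) is exact, and the same contraction argument applies.

## Appendix B: Survival of the fluctuation theorems

We use the Gibbs inequality $\log\mathbb Ee^Z\ge\mathbb E_QZ-\mathrm{KL}(Q)$, where $\mathrm{KL}(Q)$ is the relative entropy of $Q$ with respect to the original law. The symbol $\Delta$ denotes a one-step increment, and $\pi$ the stationary law. Fix $\lambda\in[0,1]$.

**The Gaussian problem.** This step follows the Riccati approach to linear diffusions, as in [14]. Put $u=S^{-1}x$, $w=Kx$ and $\|p\|^2=p^T\Gamma p$. Since $w=\Gamma^{-1}(SB-BS)u$,
$$u^T\Gamma w=0,\qquad \|w\|\le r\|u\|,\qquad Bx=\tfrac12\Gamma(u-w).$$
Define the convex function of $p$
$$\mathcal H(x,p)=\Lambda(p-\lambda w)-(p-\lambda w)\cdot Bx.$$
Replacing $\Lambda$ by $\frac12\|\cdot\|^2$ gives
$$\mathcal H^0(x,p)=\tfrac12\big\|p-\tfrac12u+(\tfrac12-\lambda)w\big\|^2-\tfrac18\|u-w\|^2.$$
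For $P=\frac12S^{-1}-X$ with $X$ symmetric, the condition $\mathcal H^0(x,Px)\equiv0$ reads
$$A^TX+XA-X\Gamma X+Q=0,$$
where $A=(\frac12-\lambda)\Gamma K$ and $x^TQx=\frac14\|u\|^2+\lambda(1-\lambda)\|w\|^2$.

Since $\Gamma$ and $Q$ are positive definite, this equation has a unique positive definite solution, and all eigenvalues of $A_c=A-\Gamma X$ have negative real part [15]. We have $\partial_p\mathcal H^0(x,Px)=A_cx$. For $\lambda=0$ or $1$, the solution is $P=0$.

Set $\mathcal E(\lambda)=\frac12\operatorname{tr}\Gamma P$. Since $\operatorname{tr}A=0$, this equals $\frac14\operatorname{tr}\Gamma S^{-1}+\frac12\operatorname{tr}A_c$. For real $\omega$, the Riccati equation gives
$$(i\omega-A_c)^*\Gamma^{-1}(i\omega-A_c)=Q+(i\omega-A)^*\Gamma^{-1}(i\omega-A).$$
Replacing $\lambda$ by $1-\lambda$ conjugates the Hermitian right side, so it preserves $|\det(i\omega-A_c)|$. A monic polynomial with all roots in the open left half-plane is determined by its modulus on the imaginary axis. Hence $\mathcal E(\lambda)=\mathcal E(1-\lambda)$.

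Now let $Z=S^{-1}/(2\beta)$. The hypothesis on $\Lambda$ gives
$$\max\{\mathcal H(x,Zx),\mathcal H^0(x,Zx)\}\le\frac12\Big[(\beta-1)r^2-\frac1{4\beta}\Big]\|u\|^2\le-c|x|^2. \tag{B1}$$
For $q=\frac12x^T(Z-P)x$, we have $\mathcal H^0(x,Zx)=\nabla q\cdot A_cx+\frac12\|\nabla q\|^2$. Thus $\nabla q\cdot A_cx\le-c|x|^2$, and stability of $A_c$ makes $q$ positive definite. Put $\varrho=(q+\eta)^{1/2}$.

**One step.** Suppose $\nabla\phi$ is Lipschitz, $\nabla\phi=O(|x|)$, and $\nabla^2\phi=P+O(\varrho)$ where it exists. By (3) and (4),
$$-\lambda\Delta\sigma+\Delta\phi/\eta=(\nabla\phi-\lambda w)\cdot(\xi-Bx)+\tfrac\eta2\xi^TP\xi+O(\eta\varrho). \tag{B2}$$
Since $\xi$ is bounded, it follows that
$$\log\mathbb E\big[e^{-\lambda\Delta\sigma+\Delta\phi/\eta}\mid x\big]=\mathcal H(x,\nabla\phi)+\tfrac\eta2\operatorname{tr}\Gamma P+O(\eta\varrho). \tag{B3}$$

**Upper bound.** Take $\phi=\frac12x^TPx+\chi(q)$, where $\chi(0)=0$ and $\chi'=\min(1,b\varrho)$ for a large constant $b$. This $\phi$ meets the conditions above, and $\nabla\phi=(1-\chi')Px+\chi'Zx$.

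Taylor expansion of $\Lambda$ gives $\mathcal H(x,Px)=O(q^{3/2})$. By convexity and (B1),
$$\mathcal H(x,\nabla\phi)\le(1-\chi')Cq^{3/2}-c\chi'q\le-c'q\varrho.$$
The last step uses the size of $b$ when $\chi'<1$, and boundedness of $x$ when $\chi'=1$. With $h=e^{\phi/\eta}$, (B3) now yields
$$\mathbb E[e^{-\lambda\Delta\sigma}h(x_{j+1})\mid x_j]\le h(x_j)\exp\big(\eta\mathcal E(\lambda)-c\varrho^3+C\eta^{3/2}\big). \tag{B4}$$
Iterating and using $|\log h|\le C/\eta$ gives the upper half of (6).

For $\lambda=0$ and $\lambda=1$ we can use the same $h$, and $h\ge1$. Integrating (B4) against $\pi$ at $\lambda=0$ gives $\pi(h\varrho^3)\le C\eta^{3/2}\pi(h)$. Also $h-1\le Ch\varrho^3/\eta$. Therefore
$$\pi(h)\le1+C\sqrt\eta,\qquad \pi(\varrho^3)\le C\eta^{3/2}.$$
Iterating (B4) at $\lambda=1$ gives the upper half of (5).

**Lower bound.** Fix a small $\delta>0$. Start from $\pi$ conditioned on $q\le\delta$, at a relative entropy cost $O(\eta^{3/2})$. Modify each step as follows.

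- If $q\le\delta$, reweight the outcomes by $e^{z\cdot\xi-\Lambda(z)}$, with $z=(P-\lambda K)x$. The mean velocity becomes $A_cx+O(|x|^2+\eta)$.
- If $\delta<q\le2\delta$, force an outcome with $\nabla q\cdot\xi\le-c|\nabla q|$. One exists because $\xi$ is centered and $\Gamma$ is positive definite. For small $\delta$, this decreases $q$ by at least $c_\delta\eta$.

The modified chain stays in $q\le2\delta$. In both cases, its expectation $\tilde{\mathbb E}$ satisfies
$$\tilde{\mathbb E}[\varrho_{j+1}^3\mid x_j]\le(1-c\eta)\varrho_j^3+C\eta^{5/2}.$$
Hence $\tilde{\mathbb E}\varrho_j^3\le C\eta^{3/2}$ for all $j$. With $\phi=\frac12x^TPx$, we also have
$$\tilde{\mathbb E}[-\lambda\Delta\sigma+\Delta\phi/\eta\mid x]-\mathrm{KL}(\text{step})\ge\eta\mathcal E(\lambda)-C\varrho^3.$$
In the first case this follows from (B2) and $\mathcal H(x,Px)=O(\varrho^3)$. In the second, the left side is bounded and $\varrho^2>\delta$.

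Summing and applying the Gibbs inequality gives
$$G_\ell(\lambda)\ge\eta\ell\,\mathcal E(\lambda)-C\eta^{3/2}(1+\ell)-C\|P\|,$$
where $\|P\|$ is the operator norm. Since $P=0$ at $\lambda=1$, this completes (5) and (6). ∎

**Short times in Theorem 1(b).** The expansion (B3) needs no assumption on $\beta$. Apply it with $\lambda=1$, $P=0$, $\varrho^2=|x|^2+\eta$ and $\phi=s\varrho^3$, where $|s|\le1$. Since $\mathcal H^0(x,0)=0$, its right side is bounded in absolute value by $C\varrho^3$.

Consequently, when $C\eta\ell\le1$, the process $\exp[-\sigma_j\pm C(\ell-j)\varrho_j^3]$ is a supermartingale for the plus sign and a submartingale for the minus sign. Thus
$$\pi(e^{-C\ell\varrho^3})\le\langle e^{-\sigma_\ell}\rangle\le\pi(e^{C\ell\varrho^3}).$$
Under $\pi$, the variable $x$ has the law of $\eta\sum_{j\ge0}(I-\eta H)^j\xi_j$. It is bounded, and by Hoeffding's lemma it is sub-Gaussian with variance proxy $O(\eta)$. Using $\varrho^3\le C\varrho^2$ in the exponent shows that both bounds are $1+O(\ell\eta^{3/2})$ when $\eta\ell$ is sufficiently small. ∎

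## Appendix C: Loops that violate the fluctuation theorems

**Proof of Proposition 2.** Let $H_J\succeq0$ be the batch Hessian. For small $\eta$, the chain contracts in mean square. It therefore has a unique stationary law with finite second moment, and this moment is bounded uniformly in $\eta$.

By the interior assumption, the minimizing batch law has the form
$$Q_t(J)\propto e^{p(t)\cdot V_J(\gamma(t))},$$
with $p$ smooth and periodic. These laws are uniformly positive, so $\mathbb E_{Q_t}H_J\succeq cI$.

Start in stationarity, and draw the $j$th batch independently from $Q_{\eta j}$. The error $d_j=x_j-\gamma(\eta j)$ obeys
$$d_{j+1}=(I-\eta H_J)d_j+\eta\,[V_J(\gamma)-\dot\gamma]+O(\eta^2).$$
The bracket has conditional mean zero. Hence $\mathbb E_Q|d_{j+1}|^2\le(1-c\eta)\mathbb E_Q|d_j|^2+C\eta^2$, and so $\mathbb E_Q|d_j|^2\le Ce^{-c\eta j}+C\eta$.

By (3), the mean entropy increment is $K\gamma\cdot\dot\gamma+O(\mathbb E_Q|d_j|+\mathbb E_Q|d_j|^2)$. The Gibbs inequality and a Riemann sum give
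$$G_\ell(1)\ge(\mathcal G/T-C\sqrt\eta)\,\ell-C/\eta,$$
which implies (7). ∎

**Proof of Theorem 1(c).** Here $M\ge3$. Choose $a^{(1)}\propto e_2-e_3$ and $a^{(2)}\propto e_1-M^{-1}\mathbf 1$ in $\mathbb R^M$. Scale them so that the two components of
$$\omega=m^{-1}\sum_{i\in J}\big(a_i^{(1)},a_i^{(2)}\big)^T$$
have variance one. The components are centered and uncorrelated.

Up to sign, $\omega_2$ is a standardized Bernoulli$(m/M)$ variable. Since $m\ne M/2$, we can choose the sign so that $\kappa=\mathbb E\omega_2^3>0$. The Legendre transform $I_\omega$ of the cumulant generating function of $\omega$ is smooth near zero, and
$$I_\omega(0,s)=\tfrac12s^2-\tfrac\kappa6s^3+O(s^4).$$
Take
$$H=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad L=\begin{pmatrix}1&0\\-R&1\end{pmatrix},\qquad g_i=-L\begin{pmatrix}a_i^{(1)}\\a_i^{(2)}\end{pmatrix}.$$
In the coordinates $x=Ly$, the batch velocity is $\omega-(y_1,\,2y_2-Ry_1)^T$. Also $\Gamma=LL^T$. The symmetric part $S^{-1}$ of $K$ contributes nothing around a loop, so
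$$\oint Kx\cdot dx=2R\oint y_1\,dy_2.$$
Choose the $2\pi$-periodic loop
$$y_2=\delta(\sin t+\tfrac12\sin2t),\qquad y_1=(2y_2-\dot y_2)/R.$$
It requires a mean value of $\omega$ equal to $(O(1/R),\,2\dot y_2)$. This is interior to the hull when $\delta$ is small and $R$ is large. Moreover,
$$-\oint Kx\cdot dx=2\int\dot y_2^2\,dt,\qquad \int\dot y_2^3\,dt=\frac{3\pi}2\delta^3.$$
The quadratic terms in $\mathcal G$ cancel, leaving
$$\mathcal G=2\pi\kappa\delta^3+O(\delta^4)+O(1/R).$$
Fix $\delta$ small and then $R$ large. Proposition 2 applies. ∎

## Appendix D: The shuffling inequality

We may assume $\sum_ia_i=0$. If a centered multiset of $M$ scores $s_i$ is permuted uniformly to give $\zeta$, then $W=a\cdot\zeta$ has variance $v|a|^2$, where $v=\sum_is_i^2/(M-1)$. We must show that $\mathbb Ee^W\le e^{v|a|^2/2}$.

Write $\mathbb E_a$ for expectation reweighted by $e^W$. By integration along rays, it suffices to prove
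$$\mathbb E_aW\le v|a|^2\quad\text{for all centered }a. \tag{D1}$$
We use an identity from the method of exchangeable pairs [16]. If an involution $\tau$ of the arrangements reverses the sign of $O$, then
$$\mathbb E_aO=\mathbb E_a\big[O\tanh\big((W-W\circ\tau)/2\big)\big]. \tag{D2}$$

**Step 1: $m=1$.** Here $v=v_M=M(M+1)/12$. Choose an index $i$ uniformly, shuffle the others, and place $i$ first or last by a fair coin. This adds $\pm z_i$ to the statistic of the others, where $z_i=Ma_i/2$. Their centered sum of squares is $|a|^2-Ma_i^2/(M-1)$. Induction on $M$ gives
$$\mathbb Ee^W\le e^{v_{M-1}|a|^2/2}\,\frac1M\sum_i\cosh(z_i)e^{-z_i^2/6}.$$
Comparing Taylor coefficients, using $6^kk!\le(2k+1)!$, shows that $\cosh z\le e^{z^2/6}(1+z^2/3)$. The average is thus at most $1+M|a|^2/12$, which is at most $e^{(v_M-v_{M-1})|a|^2/2}$.

**Step 2: $n=2$.** We prove (D1). Normalize $|a|^2=M$, and put $F(t)=\mathbb Ee^{tW}$ and $\mu_i=\mathbb E_{ta}\zeta_i$, for $t>0$. By (D2),
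$$\mu_i-\mu_j=\mathbb E_{ta}(\zeta_i-\zeta_j)^2\,\tanh\big(t(a_i-a_j)/2\big).$$
Thus the weights $w_{ij}=(a_i-a_j)(\mu_i-\mu_j)$ are nonnegative. Their sum over $i<j$ is $MF'/F$.

Put $d_{ij}=|a_i-a_j|$. The pointwise identity $\sum_{i<j}d_{ij}^2(\zeta_i-\zeta_j)^2=M^2/2+2W^2$ gives
$$\frac{M^2}2+\frac{2F''}F=\sum_{i<j}w_{ij}\,d_{ij}\coth(td_{ij}/2).$$

We claim that $\sum w_{ij}(d_{ij}-2)\ge0$. Sort $a$. The expression is linear in the increasing vector $\mu$, so it suffices to take $\mu$ to be a step. Let the two resulting groups have fractions $p\ge1-p$. Let $g$ be the gap between their means of $a$, and let $s^2$ be the sum of their variances. The claim becomes $g^2+s^2\ge2g$. The normalization gives $1\le p[(1-p)g^2+s^2]$, and hence
$$g^2+s^2\ge pg^2+1/p\ge2g.$$

Since $d\coth(td/2)$ is increasing and convex in $d$, Jensen's inequality yields
$$F''\ge M\coth t\,F'-M^2F/4.$$
Equality holds for the function $F_*$ obtained when half the $a_i$ equal $1$ and half equal $-1$. Therefore $(F'F_*-FF_*')/\sinh^Mt$ is nondecreasing. Its limit at infinity is at most zero, because $|W|\le m$ and $F_*'/F_*\to m$. Thus $F'/F\le u_m:=F_*'/F_*$.

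It remains to show that $u_m\le m^2t/(2m-1)$. With $P_m$ the Legendre polynomial,
$$F_*\propto\sum_j\binom mj^2e^{(2j-m)t}\propto\sinh^mt\;P_m(\coth t)=\frac1\pi\int_0^\pi(\cosh t+\cos\varphi)^m\,d\varphi.$$
Differentiating the integral and using the three-term recurrence gives
$$u_1=\tanh t,\qquad u_m=\frac{m^2}{(2m-1)\coth t-u_{m-1}}.$$
The case $m=1$ is immediate. The case $m=2$ is $3\sinh2t\le2t(2+\cosh2t)$, which holds coefficientwise.

For $m\ge3$ and $t\ge2$, use $u_m\le m$. For $m\ge3$ and $t\le2$, induction gives
$$u_{m-1}\le\tfrac4{15}(2m-1)t\le(2m-1)(\coth t-1/t).$$
The second inequality holds because $\coth t-1/t$ is concave and $\coth2-\frac12>\frac8{15}$. The recurrence now gives the required bound.

**Step 3: $m\ge2$ and $n\le10$.** Let $A_k$ and $T_k$ be the sums of $a_i$ and of $a_i^2$ over batch $k$. For $k<l$, put $L_{kl}=\mathbb E_a(A_l-A_k)/(l-k)$.

Apply Step 2 conditionally on all batches other than $k$ and $l$. Separately, apply (D2) to the exchange of these two batches. This gives
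$$2(2m-1)L_{kl}\le\mathbb E_a\big[2m(T_k+T_l)-(A_k+A_l)^2\big],$$
$$2L_{kl}\le\mathbb E_a(A_k-A_l)^2.$$
Put $\omega_{kl}=|l-k|(n-|l-k|)/n$. Multiply the two inequalities respectively by
$$\alpha_{kl}=\frac{\omega_{kl}-2v/M}{4(m-1)},\qquad \alpha'_{kl}=\frac vM-\alpha_{kl}.$$
Both multipliers are nonnegative. Indeed, $(n-1)/n\le\omega_{kl}\le n/4$. The lower bound is at least $2v/M$, because $6(M-1)\ge6(2n-1)\ge n(n+1)$. For the upper bound,
$$\frac{(4m-2)v}M\ge\frac{n^2-1}{2(2n-1)}\ge\frac n4.$$

Sum over $k<l$. The left side becomes $\sum\omega_{kl}L_{kl}=\mathbb E_aW$. Each row of $\omega$ sums to $(n^2-1)/6$, so each off-diagonal row sum of $\alpha$ is $v/(2m)$. The terms containing $T$ therefore total $v|a|^2$. Since $\sum_kA_k=0$, the other terms total
$$-\frac vm\sum_kA_k^2+\frac vM\sum_{k<l}(A_k-A_l)^2=0.$$
This proves (D1).

**Step 4: $m\ge2$ and $n\ge11$.** Start from the scores for $n-2$ batches, and add the pair $\pm s$, with $s=(n-1)/2$, a total of $m$ times. We show that each addition preserves the exponential bound.

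Let the enlarged multiset have size $M$ and constant $v$, and let the previous one have constant $v'$. Put
$$g=v'/s^2,\qquad d=g/(M-2),\qquad \kappa=(1-g-d)/2.$$
The previous mean square score lies between $(n-1)(n-3)/12$ and $(n^2-1)/12$, and $M-2\ge18$. Hence $4/15\le g\le1/2$ and $d\le1/36$.

Condition on the two indices receiving the new scores, and put $z=sa$. The previous bound gives
$$\mathbb Ee^W\le\frac{e^{v'|a|^2/2}}{M(M-1)}\sum_{i\ne j}\mathcal K(z_i,z_j),$$
where
$$\mathcal K(y,z)=\cosh(y-z)\,e^{-g(y^2+z^2)/2-d(y+z)^2/2}.$$
For a Gaussian variable $b$ of mean 1 and variance $d$, we can write
$$\mathcal K(y,z)=\mathbb E_b\cosh(b(y-z))\,e^{-(g/2+d)(y^2+z^2)}.$$
Expand the hyperbolic cosine and sum over all $i,j$. The sinh terms form a negative square and can be dropped. Minkowski's inequality in $b$ then gives
$$\sum_{i,j}\mathcal K(z_i,z_j)\le\Big(\sum_i\sqrt{\tfrac12(e^{-2dz_i^2}+\cosh2z_i)\,e^{-gz_i^2}}\Big)^2.$$

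We claim that
$$\tfrac12(e^{-2dz^2}+\cosh2z)\le e^{gz^2}(1+\kappa z^2)^2. \tag{D3}$$
Bound $e^{-2dz^2}$ by $1-2dz^2+2d^2z^4$, and compare coefficients.

- The constant and $z^2$ coefficients agree.
- At $z^4$, we have $\frac13+d^2<0.335<\frac12(1-d)^2-\kappa^2$.
- For $k\ge3$, the coefficient of $z^{2k}$ on the left is $4^k/(2(2k)!)$. On the right it is at least $2\kappa g^{k-1}/(k-1)!+\kappa^2g^{k-2}/(k-2)!$. At $k=3$, these are $2/45$ and $\kappa g(g+\kappa)\ge0.09\cdot\frac12>2/45$. Their successive ratios are respectively $2/((k+1)(2k+1))\le1/(4k)$ and at least $g/k$.

This proves (D3). Let $\bar z^2=M^{-1}\sum_iz_i^2$. Using (D3) and $\mathcal K(z,z)\ge1-(g+2d)z^2$, the off-diagonal average of $\mathcal K$ is at most
$$\frac{M(1+\kappa\bar z^2)^2-1+(g+2d)\bar z^2}{M-1}=1+\psi+\frac{M\kappa^2(\bar z^2)^2}{M-1}\le e^\psi,$$
where
$$\psi=\frac{M(1-g)\bar z^2}{M-1}=\frac{v-v'}2|a|^2.$$
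The exponential bound is preserved, which completes the proof of Lemma 3. ∎

## Appendix E: Gaussian linear regression

After translating, rotating and scaling, we may assume that the $y_i$ are standard Gaussians independent of the $X_i$, and that $H_*$ is diagonal with entries $h_1\ne h_2$. Then $\theta_0=O_P(M^{-1/2})$ and $H=H_*+O_P(M^{-1/2})$.

Let $\hat G=M^{-1}\sum_ig_ig_i^T$. Expanding the residuals $y_i-X_i\cdot\theta_0$ gives
$$\hat G=H+E+O_P(M^{-1}),\qquad E=\frac1M\sum_i(y_i^2-1)X_iX_i^T=O_P(M^{-1/2}).$$

**Without replacement.** With probability tending to one, all $|H_ig_j|$ and $|(H_i-H)g_j|$ are at most $L=C\log^2M$. In this appendix the constants do not depend on $M$.

The array $h_{ij}=(H_i-H)g_j$ has zero row and column sums. In $\mathbb E|Y|^2$, the coefficient of $h_{ij}\cdot h_{kl}$ is a probability that depends only on which of the four indices coincide. By inclusion–exclusion, it is a combination of products of Kronecker deltas with bounded coefficients. Any product that leaves an index unpaired contributes zero, and the others have at most two free indices. Thus $\mathbb E|Y|^2\le CM^2L^2$.

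The linear term in (2) has covariance $(vM/m^2)H\hat GH$, where $v$ is as in Appendix D and is of order $M^2$. Therefore
$$\Gamma=\frac{vM}{m^2}\big[H_*^3+O_P(LM^{-1/2})\big].$$
The number $r$ is unchanged by separate rescalings of $B$ and $\Gamma$. It is locally Lipschitz and vanishes at $(H_*,H_*^3)$. Hence $r=O_P(LM^{-1/2})$.

Transposing two entries of the permutation changes $\xi$ by at most $CML$. Reveal the permutation one entry at a time. Each increment of the resulting martingale is bounded by $CML$, so Hoeffding's lemma gives $\Lambda(p)\le CM^3L^2|p|^2$. We may therefore take $\beta=CL^2$. Then $4\beta(\beta-1)r^2=O_P(L^6/M)\to0$, and Proposition 1 applies.

**With replacement.** Here $\Gamma=\frac{M-m}{m(M-1)}\hat G$, and
$$\hat G^{-1}H=I-H_*^{-1}E+O_P(M^{-1}).$$
Since $\sqrt M E_{12}$ converges to $\mathcal N(0,2h_1h_2)$ and $h_1\ne h_2$, we have $|K_{12}-K_{21}|\ge M^{-3/5}$ with probability tending to one.

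Let $\rho=M^{3/4}$. Let $\theta(t)=\rho\nu(t)$ run at unit speed around the circle of radius $\rho$ in the first two coordinates, and put $\gamma=\theta-\theta_0$. For one of the two orientations,
$$-\oint_\gamma Kx\cdot dx=\pi\rho^2|K_{12}-K_{21}|\ge\pi M^{9/10}.$$
Every batch distribution has relative entropy at most $m\log M$. If the loop is admissible, its cost is thus at most $2\pi mM^{3/4}\log M$, and $\mathcal G>0$ for large $M$.

It remains to check the interior condition. For a unit vector $\nu$ and $p\ne0$, write $p=p_\parallel\nu+p_\perp$, and consider the set
$$\mathcal A_{\nu,p}=\{(X,y):(p\cdot X)(y-\rho\,\nu\cdot X)>|p_\perp|\}.$$
It contains every point satisfying these three conditions:

- $2<y<3$;
- $0<|\nu\cdot X|<1/\rho$ and $p_\parallel\,\nu\cdot X\ge0$;
- $X_\perp$ lies in the open unit ball of $\nu^\perp$ centered at $2p_\perp/|p_\perp|$, or at $0$ if $p_\perp=0$.

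Its probability is therefore at least $c/\rho$, uniformly in $\nu$ and $p$.

These sets are positivity sets of quadratic polynomials, so their Vapnik–Chervonenkis dimension is at most some $d_N$. By the $\varepsilon$-net theorem [17], a sample of size at least $C\varepsilon^{-1}[d_N\log(d_N/\varepsilon)+\log(1/\delta)]$ meets every such set of probability at least $\varepsilon$, except with probability $\delta$. Apply this with $\varepsilon=c/\rho$ and $\delta=1/M$ to $m$ disjoint subsamples of size $M/m$. With probability tending to one, every $\mathcal A_{\nu,p}$ contains a whole batch.

The velocity contributed by a datum is $X(y-X\cdot\theta)$. For every $t$ and every $p\ne0$, some batch therefore satisfies
$$p\cdot V_J(\gamma(t))>|p_\perp|\ge p\cdot\dot\gamma(t).$$
This places $\dot\gamma(t)$ in the interior of the convex hull, and Proposition 2 completes the proof of Theorem 2. ∎
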